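# The Cost of Replanning: Near-Optimal Calculation Re-use in Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much of the last plan can be kept?* Incremental belief space planners re-use calculations across planning sessions, but the possible savings have not been characterized. We determine them for every sequence of beliefs.

Consider $A$ actions, a fixed horizon $L$, general state and measurement spaces, and a bounded belief-dependent reward that is Lipschitz in Hellinger distance. Let $N(h)$ be the largest number of the given beliefs that are pairwise at least $h$ apart. Our planner estimates the optimal feedback values of all sessions to accuracy $\varepsilon$ at total cost
$$\tilde O\Big(A^L\varepsilon^{-2}\max_{h\gtrsim\varepsilon}h^2N(h)\Big).$$
For every sequence we prove a matching lower bound, up to logarithms, in the worst case over models. The planner maintains a multilevel belief tree in which a belief change of size $h$ affects roughly an $h^2$ fraction of the nodes. It needs no bound on likelihood ratios.

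Along a Bayesian filter, the cost is about one session per nat of information gained and per unit of motion. When the planner's own actions drive the filter, each change of action costs at most one more session. For open-loop objectives this last charge disappears.

## 1 Introduction

An autonomous agent under partial observability decides what to do by belief space planning (BSP). It simulates future measurements, performs inference for each, and averages the resulting rewards. It then acts, receives a real measurement, and faces almost the same problem again.

Consider Noa, who steers a boat toward a harbor in fog and must choose between several approaches. Each radar sweep changes her belief slightly. Planning anew after every sweep is wasteful. She could wait until the belief has moved by her error tolerance $\varepsilon$, but a randomly drifting belief does so about $\varepsilon^{-2}$ times for each nat she learns. She would prefer to pay for a small repair after a small change, and for a full session only after a large one. We show that she can, even when her plan branches on future measurements.

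### 1.1 Related Work

**Re-use in planning.** POMCP (Silver and Veness, 2010) keeps the subtree that agrees with the actual history. ABT (Kurniawati and Yadav, 2016) revises the parts of a tree affected by a model change.

Our starting point is iX-BSP (Farhi and Indelman, 2021). It finds a close stored belief, re-uses some of its sampled measurements, and corrects by importance sampling. Its `wildfire` approximation skips the update when two beliefs are closer than a threshold. The savings are shown experimentally, for open-loop objectives. The choice of thresholds and the analysis of the estimation variance are left open.

Novitsky, Barenboim and Indelman (2024) extend re-use to feedback planning. They report a speed-up of about 1.5 and leave convergence open. Kong and Indelman (2026) give conditions under which replanning can safely be skipped. Hsu, Lee and Rong (2007) bound point-based planning time by a covering number of the reachable beliefs. None of these works determines the optimal cost of a sequence of sessions.

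**A single session.** In the bounds for sparse sampling, the exponent of $1/\varepsilon$ grows with $L$ (Kearns, Mansour and Ng, 2002; Lim et al., 2023). Recursive multilevel Monte Carlo removes this growth (Syed and Wang, 2023). Şen, Hu and Kuhn (2026) reach $\varepsilon^{-2}$ times logarithms for Lipschitz nested expectations. We borrow this recursion and make no claim to the single-session rate. Their scenarios can serve many parameter values, but the scenario law does not depend on the parameter, and each new value requires evaluating the whole tree.

**Slowly changing expectations.** Estimating differences at several scales goes back to parametric integration (Heinrich and Sindambiwe, 1999). Related ideas underlie dynamic trace estimation (Dharangutte and Musco, 2021; Woodruff, Zhang and Zhang, 2022) and difference estimators for streams (Woodruff and Zhou, 2021). Gokhale, Khodak and Silwal (2026) give a general framework whose cost is $\varepsilon^{-2}$ times the path length.

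These methods need an estimator of a difference whose noise shrinks with the size of the change. Feedback planning offers no evident estimator of this kind, because maximizations alternate with expectations and every sampling distribution depends on the root belief.

### 1.2 Paper Contributions

The main idea is to give each part of the belief tree its own `wildfire` threshold. Most subtrees of a multilevel tree are cheap and imprecise, and can be left stale for a long time. Only a few must follow the belief closely.

Our contributions are as follows.

(a) We construct an incremental estimator of optimal feedback values, with explicit thresholds and an error bound that needs no assumption on likelihood ratios (Lemmas 2 and 3).

(b) We bound its total cost on every sequence of beliefs (Theorem 1).

(c) We prove a matching lower bound for every sequence, against all planners (Theorem 2).

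(d) We bound the cost of a closed-loop mission in terms of the information gained (Theorem 3).

(e) We show that the dependence on information is optimal, and that on some missions no form of re-use helps (Theorem 4).

### 1.3 Paper Outline

Section 2 states the problem, Section 3 builds the planner, and Section 4 gives the results. Section 5 concludes. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Belief Definition

States and measurements take values in standard Borel spaces. The action set $\mathcal U$ has $A\ge2$ elements. Action $u$ has a motion kernel $P_u$ and a measurement density $g_u(z|x)$ with respect to a $\sigma$-finite measure $dz$.

A belief $b$ is a probability measure on states. Its propagation, measurement likelihood and posterior are
$$b^u=bP_u,\qquad p_u(z|b)=\int g_u(z|x)\,b^u(dx),\qquad b^{u,z}(dx)=\frac{g_u(z|x)\,b^u(dx)}{p_u(z|b)}.$$
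We set $b^{u,z}=b^u$ when the denominator vanishes.

The Hellinger distance $H$ is given by $H^2(b,c)=1-\int\sqrt{db\,dc}$. Fix $\alpha\in(0,1]$ and put $\rho=H^\alpha$. Then $\rho$ is a metric and $H\le\rho\le1$.

### 2.2 Belief Space Planning

For a measurable belief-dependent reward $r$, the optimal feedback values are defined by $V_0=0$ and
$$Q_\ell(b,u)=\int p_u(z|b)\big[r(b^{u,z},u)+V_{\ell-1}(b^{u,z})\big]dz,\qquad V_\ell(b)=\max_uQ_\ell(b,u).\tag{1}$$
An action $u$ is *$\varepsilon$-optimal* at $b$ if $Q_L(b,u)\ge V_L(b)-\varepsilon$.

We also consider the open-loop objective used in iX-BSP,
$$J(b,\mathbf u)=\mathbb E\sum_{i=1}^Lr\big(b^{u_{1:i},z_{1:i}},u_i\big),\qquad \mathbf u\in\mathcal U^L.\tag{2}$$

### 2.3 Problem Statement

Beliefs $b_1,\dots,b_T$ arrive one at a time. In session $t$ the planner must estimate $Q_L(b_t,\cdot)$, or return an $\varepsilon$-optimal action. It may keep all earlier calculations.

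**Assumption 1.** The reward takes values in $[0,1]$ and satisfies $|r(b,u)-r(c,u)|\le\rho(b,c)$.

Since $\|b-c\|_1\le2\sqrt2H(b,c)$, this covers all bounded state rewards after rescaling. It also covers the $\alpha$-Hölder rewards in the `wildfire` analysis of Farhi and Indelman.

**Assumption 2.** Each of the following has unit cost: sampling from $p_u(\cdot|b)$, evaluating $p_u(z|b)$, forming $b^{u,z}$, and evaluating $r$.

The *cost* of a planner is the number of these operations. We count distance evaluations separately; they are needed only between the input beliefs.

Throughout, $\varepsilon,\delta\in(0,1)$. The notation $\tilde O$ hides a factor $(L\log(4A/\varepsilon))^{O(L)}\log^{O(1)}(2T/\delta)$, which is polylogarithmic for fixed $L$. It hides no dependence on the model.

## 3 Approach

### 3.1 Comparing Planning Sessions

A rare measurement can drive two close beliefs far apart. On average, however, they stay close.

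**Lemma 1 (Stability).** *Let $p=p_u(\cdot|b)$ and $p'=p_u(\cdot|c)$. Then*
$$\int(\sqrt p-\sqrt{p'})^2dz\le2\rho^2(b,c),\qquad\int p\,\rho^2(b^{u,z},c^{u,z})\,dz\le2\rho^2(b,c).\tag{3}$$
*The same holds when $u$ and $z$ are finite sequences. Moreover, $Q_L(\cdot,u)$ and $J(\cdot,\mathbf u)$ are $5L$-Lipschitz with respect to $\rho$.*

*Proof.* See Appendix A.

### 3.2 Approach Overview

We root the tree at a list of beliefs $\mathbf c=(c_0,\dots,c_j)$, called a *ladder* of height $j$. The rung $c_s$ is a possibly stale copy of the current belief $b$, meant to lie within about $2^{-s}$ of it. We measure the quality of the ladder by
$$\mathcal E(\mathbf c,b)=1+\sum_{s=0}^j4^s\rho^2(c_s,b).$$

The tree has three properties, up to factors $A^L$ and logarithms:

- Its size is $4^j$.
- Its mean squared error is $4^{-j}\mathcal E(\mathbf c,b)$.
- Only $4^{j-s}$ of its nodes depend on the rungs $c_s,\dots,c_j$.

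| Symbol | Description |
|---|---|
| $G$ | height of the root ladder |
| $K=2^{18}(G+1)^2$ | growth of the squared error per lookahead step |
| $R=2\lceil\log_2A\rceil+1$ | number of copies in a median |
| $\eta=\varepsilon/(10L)$ | distance below which a session is skipped |

We take $G$ to be the least positive integer satisfying
$$4^G\ge256\,(G+1)K^L\varepsilon^{-2}.\tag{4}$$
Then $G=O(L\log(4L/\varepsilon))$ and $2^{-G}\le\eta$. Minimality gives $4^G=\tilde O(\varepsilon^{-2})$.

### 3.3 Incremental Expectation with Importance Sampling

We define estimates $\hat Q_\ell(\mathbf c,u)$ and $\hat V_\ell(\mathbf c)$ recursively, starting from $\hat V_0=0$.

Fix $u$. Write $p_s(z)=p_u(z|c_s)$ and $c_s^z=c_s^{u,z}$, and put $p_{-1}=0$. The sampling densities are $q_0=p_0$ and $q_k=(p_{k-1}+p_k)/2$ for $k\ge1$.

Ordinary likelihood ratios can have infinite variance. We therefore cut a likelihood value $y\ge0$ into signed slices,
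$$\varphi_k(y,z)=\min\{y,2p_k(z)\}-\min\{y,2p_{k-1}(z)\}.$$
Slice $k$ is sampled from $q_k$, and its weight $\varphi_k/q_k$ is at most 4 in absolute value.

For $k,i\ge0$ with $k+i\le j$, let $Y_{k,-1}=0$ and
$$Y_{k,i}(z)=\frac{\varphi_k(p_{k+i}(z),z)}{q_k(z)}\Big[r(c^z_{k+i},u)+\hat V_{\ell-1}(c_k^z,\dots,c_{k+i}^z)\Big].\tag{5}$$

The child ladder starts at rung $k$ rather than rung $0$. Slice $k$ has mass about $4^{-k}$, and conditioning on so rare an event can magnify Hellinger distances by $2^k$. The shift by $k$ rungs compensates for this.

*Block* $(k,i)$ draws $n_{k,i}=4^{j-k-i}$ measurements $z_{k,i,\nu}\sim q_k$. Summing the blocks gives
$$\tilde Q_\ell(\mathbf c,u)=\sum_{k+i\le j}\frac1{n_{k,i}}\sum_{\nu=1}^{n_{k,i}}\big[Y_{k,i}(z_{k,i,\nu})-Y_{k,i-1}(z_{k,i,\nu})\big].\tag{6}$$
All samples and recursive calls use independent randomness. The triangular index set is that of multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016).

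Let $\hat Q_\ell(\mathbf c,u)$ be the median of $R$ independent copies of (6). Let $\hat V_\ell(\mathbf c)$ be $\max_u\hat Q_\ell(\mathbf c,u)$, clipped to $[0,\ell]$.

**Lemma 2 (Accuracy).** *For every $\ell\ge1$, every ladder $\mathbf c$ of height $j\le G$, and every belief $b$,*
$$\mathbb E\max_u\big|\hat Q_\ell(\mathbf c,u)-Q_\ell(b,u)\big|^2\le K^\ell\,4^{-j}\,\mathcal E(\mathbf c,b).$$

*Proof.* See Appendix B.

### 3.4 Incremental Update of Belief-Tree

The *tree* of a ladder stores the samples, posteriors, subtrees and block averages of (6). When the rungs $c_s,\dots,c_j$ are replaced, we update it as follows.

**Algorithm 1: Refresh at level $s$.** For each action, each of the $R$ copies, and each block $(k,i)$:

1. If $k+i<s$, keep the block unchanged.
2. If $k<s\le k+i$, keep its measurements. Recompute the posteriors, weights and rewards in (5). Refresh the child trees at level $s-k$, leaving untouched any child of height less than $s-k$.
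3. If $s\le k$, draw new measurements and build the block from scratch.

Then recompute the sums, medians and maximum.

Unchanged parts are shared by pointers, so the old tree remains available. A refresh at level $0$ is a build from scratch. Whether a measurement is kept depends on its block and never on its value, so the update introduces no selection bias.

**Lemma 3 (Cost of an update).** *Let two fixed ladders of height $j\le G$ agree below rung $s\le j$. Refreshing a tree of the first gives a tree with the same law as one built from scratch for the second. At depth $\ell$, the cost is at most $B_\ell\,4^{j-s}$, where $B_\ell\le(CAR(G+1)^3)^\ell$ for an absolute constant $C$.*

*Proof.* See Appendix C.

### 3.5 Selecting Beliefs for Re-use

We organize the stored beliefs as in a cover tree (Beygelzimer, Kakade and Langford, 2006). Each stored belief $c$ has a level $s(c)$, a ladder of height $G$ whose rungs from $s(c)$ onward equal $c$, and a tree.

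**Algorithm 2: Planning session for belief $b$.**

1. In the first session, store $b$ with level $0$ and ladder $(b,\dots,b)$. Build its tree and return the estimates.
2. In a later session, if a stored $c$ has $\rho(b,c)\le\eta$, return the estimates of $c$.
3. Otherwise, find the largest $i\le G-1$ for which some stored $c$ has $s(c)\le i$ and $\rho(b,c)\le2^{-i}$. The choice $i=0$, $c=b_1$ always qualifies.
4. Store $b$ with level $i+1$ and ladder $(c_0,\dots,c_i,b,\dots,b)$. Obtain its tree by refreshing the tree of $c$ at level $i+1$, and return the estimates.

To reach confidence $1-\delta$, we keep $O(\log(2T/\delta))$ independent trees per ladder and return coordinatewise medians.

## 4 Results

Let $N(h)$ be the largest number of beliefs among $b_1,\dots,b_T$ with pairwise $\rho$-distance at least $h$. Define the *spread* of the sequence by
$$D(\gamma)=\max_{\gamma\le h\le1}h^2N(h).$$
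It always lies between $1$ and $T$.

### 4.1 The Cost of a Sequence of Sessions

**Theorem 1 (Upper bound).** *Let $b_1,\dots,b_T$ be any beliefs chosen independently of the planner's randomness. With probability at least $1-\delta$, Algorithm 2 estimates every $Q_L(b_t,u)$ within $\varepsilon$. Its total cost is*
$$\tilde O\big(A^L\varepsilon^{-2}D(\eta)\big),$$
*and it evaluates at most $N(\eta)$ distances per session.*

*Proof.* See Appendix D.

Planning from scratch gives $T$ in place of $D(\eta)$. Skipping sessions within a single threshold $\eta$, and otherwise planning from scratch, gives $N(\eta)$. The latter can exceed $D(\eta)$ by a factor of $\eta^{-2}$.

**Corollary 1.** *If $N(h)=O(h^{-d})$, all sessions together cost $\tilde O(A^L\varepsilon^{-\max\{2,d\}})$.*

*Proof.* Here $D(\eta)=O(\max\{1,\eta^{2-d}\})$. ∎

For $d\le2$, planning for the entire family therefore has the same cost bound as one session.

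### 4.2 The Limits of Re-use

Call a planner *correct* if, for every reward satisfying Assumption 1 and every $t$, its action in session $t$ is $\varepsilon$-optimal with probability at least $3/4$.

**Theorem 2 (Lower bound).** *Let $b_1,\dots,b_T$ be any beliefs and let $\varepsilon\le1/16$. After a finite register with known initial value is appended to the state, there is a model with the following property. For every correct planner, some reward satisfying Assumption 1 forces at least*
$$\frac{A^L\,D(16\varepsilon)}{2176\,\varepsilon^2}$$
*reward evaluations in expectation. This holds even if the planner knows the motion model, the measurement model and all $T$ beliefs in advance.*

*Proof.* See Appendix E.

The register does not change distances between the beliefs. Theorem 1 at accuracy $\varepsilon/2$ gives a correct planner. Thus, for fixed $L$, the two theorems determine the worst-case cost of every belief sequence, up to logarithms and a constant factor in the argument of $D$.

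### 4.3 Planning in Closed Loop

In this subsection $\alpha=1$. In a *mission*, the agent executes action $a_t$ after session $t$. Its belief is propagated to $b_{t+1}^-$, and a real measurement gives the exact posterior $b_{t+1}$.

The known execution model may depend on $t$ and may differ from the model in (1). For example, it may have a much shorter time step. Define
$$I=\mathbb E\sum_{t<T}\mathrm{KL}(b_{t+1}\,\|\,b_{t+1}^-),\qquad M=\mathbb E\sum_{t<T}\|b^-_{t+1}-b_t\|_1.$$
Here $I$ is the total information gain in nats, and $M$ measures motion. For a static hidden state, $M=0$ and $I$ is the mutual information between the state and the mission history.

The next lemma is an information version of the martingale jump inequalities that go back to Lépingle (1976).

**Lemma 4 (Information limits belief movement).** *Let $h>0$ and $\tau_0=1$. Let $\tau_{n+1}$ be the first $t>\tau_n$ with $H(b_t,b_{\tau_n})\ge h$, and let $n_h$ count the $n\ge1$ with $\tau_n\le T$. Under any action rule,*
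$$h^2\,\mathbb E\,n_h\le I+\tfrac32M.$$

*Proof.* See Appendix F.

A mission raises a further difficulty. Stored samples influence actions, and actions influence later beliefs, so the independence required in Theorem 1 fails. We handle this by adapting sketch switching (Ben-Eliezer et al., 2020), privacy-based aggregation (Hassidim et al., 2020), and difference estimators.

**Theorem 3 (Cost of a mission).** *There are planners with the following expected costs. Each evaluates $O(G)$ distances per session, and meets its accuracy guarantee in all sessions simultaneously with probability at least $1-\delta$.*

*(a) Under any rule for turning estimates into actions, all $Q_L(b_t,u)$ are estimated within $\varepsilon$ at cost*
$$\tilde O\big(A^L\varepsilon^{-2}(1+I+M+S)\big),$$
*where $S$ is the expected number of sessions with $a_t\ne a_{t-1}$.*

*(b) Suppose a known $\Gamma\le T$ satisfies $1+I+M\le\Gamma$ under every action rule. Then $\varepsilon$-optimal actions can be executed, however often they change, at cost*
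$$\tilde O\big(A^L\varepsilon^{-2}\min\{\sqrt{T\Gamma},\ \Gamma/\varepsilon\}\big).$$

*(c) Under any action rule, the open-loop values $J(b_t,\mathbf u)$ of $n_c$ fixed candidate sequences are estimated within $\varepsilon$ at cost*
$$O\big(n_cL^3\varepsilon^{-2}(1+I+M)\log^3(2L/\varepsilon)\log(2n_cT/\delta)\big).$$

*Proof.* See Appendix G.

For comparison, a single threshold combined with Lemma 4 gives $\tilde O(A^L\varepsilon^{-4}(1+I+M))$.

**Theorem 4 (Lower bounds for missions).** *Let $\varepsilon\le1/32$. On the following missions, every correct planner makes the stated expected number of evaluations for some reward satisfying Assumption 1.*

*(a) For each $1\le m\le T$, there is a mission with $M=0$ and $I=(m-1)\ln2$ that requires $\Omega(mA^L\varepsilon^{-2})$ evaluations. The same holds for selecting an $\varepsilon$-optimal open-loop sequence from $\mathcal U^L$.*

*(b) There is a mission whose execution model equals its planning model and that requires $\Omega(TA^L\varepsilon^{-2})$ evaluations.*

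*Proof.* See Appendix E.

Part (a) shows that the linear dependence on $I$ is optimal. So is the dependence on $M$, by Theorem 2 applied to a known state moving through distinct points. Part (b) shows that overlapping horizons alone guarantee no more than a polylogarithmic saving at fixed $L$.

## 5 Conclusions

At a fixed horizon, the worst-case cost of planning for a sequence of beliefs is the cost of one session times the spread of the sequence, up to logarithms. A belief tree attains this cost when each subtree has a re-use threshold matched to its precision. Along a mission, the work is governed by information gain and motion.

The results have limits. They assume exact belief operations and bounded Hölder rewards, which excludes an unbounded log-determinant reward. The hidden factors grow exponentially with $L$, and we have not tested the planner experimentally. Theorem 1 counts the search among stored beliefs separately, and that search can be expensive.

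One gap remains in closed loop. The open-loop bound in Theorem 3(c) is tight up to logarithms for fixed $L$. We do not know whether the term $S$ can be removed for the feedback objective.

## Appendix A. Proof of Lemma 1

Write $\beta=1-H^2$. For weights $x,y\ge0$, define
$$d^2(x,b;y,c)=x+y-2\sqrt{xy}\,\beta(b,c).$$
We have $0\le\beta\le1$ and $d^2=(\sqrt y-\beta\sqrt x)^2+x(1-\beta^2)$. Therefore
$$d^2\ge(\sqrt x-\sqrt y)^2,\qquad d^2\ge xH^2(b,c).\tag{7}$$

By Bayes' rule,
$$\sqrt{pp'}\,\beta(b^{u,z},c^{u,z})=\int g_u(z|\cdot)\sqrt{db^u\,dc^u}.$$
Its integral over $z$ is $\beta(b^u,c^u)$. This is at least $\beta(b,c)$, because Markov kernels contract Hellinger distance. Hence
$$\int d^2\big(xp(z),b^{u,z};\,yp'(z),c^{u,z}\big)\,dz\le d^2(x,b;y,c).\tag{8}$$
Iterating extends (8) to sequences.

Take $x=y=1$, so that the right side of (8) is $2H^2(b,c)$. By (7), both $\int(\sqrt p-\sqrt{p'})^2$ and $\int pH^2(b^{u,z},c^{u,z})$ are at most $2H^2(b,c)$. Now $H\le\rho$ and Jensen's inequality give (3).

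For the Lipschitz bound, (7) gives
$$x\rho(b,c)\le x^{1-\alpha/2}d^\alpha,\qquad (x-y)_+\le\min\{x,2\sqrt x\,d\}\le2x^{1-\alpha/2}d^\alpha.$$
Thus $x\,r(b,u)-y\,r(c,u)\le3x^{1-\alpha/2}d^\alpha$. We claim that
$$xQ_\ell(b,u)-yQ_\ell(c,u)\le3\ell\,x^{1-\alpha/2}d^\alpha.$$
The bound passes from $Q_\ell$ to $V_\ell$ by choosing $u$ optimal for $b$. It passes from $V_{\ell-1}$ to $Q_\ell$ by applying it inside (1) with weights $xp(z)$ and $yp'(z)$, then using Hölder's inequality and (8). Since $V_0=0$, the claim follows.

At $x=y=1$ the bound is at most $3\sqrt2\,\ell\rho\le5\ell\rho$, and $b$ and $c$ can be exchanged. The same induction without maximization applies to $J$. ∎

## Appendix B. Proof of Lemma 2

We use induction on $\ell$. Maximization and clipping do not increase the error. We may therefore assume that, for every ladder $\mathbf c'$ of height $i\le G$ and every belief $b'$,
$$\mathbb E|\hat V_{\ell-1}(\mathbf c')-V_{\ell-1}(b')|^2\le K^{\ell-1}4^{-i}\mathcal E(\mathbf c',b').\tag{9}$$
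For $\ell=1$ this is trivial.

Fix $u$, and abbreviate
$$p=p_u(\cdot|b),\qquad b^z=b^{u,z},\qquad\rho_s=\rho(c_s,b),\qquad\mathcal E=\mathcal E(\mathbf c,b).$$
We suppress the argument $z$ of $\varphi_k$.

**Step 1: the slices.** Up to a sign and an additive constant, $\varphi_k(y)$ is the projection of $y$ onto the interval with endpoints $2p_{k-1}$ and $2p_k$. This interval lies in $[0,4q_k]$, and $\varphi_k(0)=0$. Consequently,
$$|\varphi_k(y)|\le\min\{y,4q_k\},\tag{10}$$
$$|\varphi_k(y)-\varphi_k(y')|\le|\min\{y,4q_k\}-\min\{y',4q_k\}|\le4\sqrt{q_k}\,|\sqrt y-\sqrt{y'}|.$$
In particular $\varphi_k=0$ where $q_k=0$. By (3),
$$\int\frac{(\varphi_k(p_s)-\varphi_k(p))^2}{q_k}\,dz\le32\rho_s^2.\tag{11}$$

The identity $2(\sqrt p-\sqrt{p_s})^2-(p-2p_s)=(\sqrt p-2\sqrt{p_s})^2$, together with (3), gives
$$\int(p-2p_s)_+\,dz\le4\rho_s^2.\tag{12}$$
For $k\ge1$ we have $\varphi_k(p)=(p-2p_{k-1})_+-(p-2p_k)_+$, so $\int|\varphi_k(p)|\le4\rho_{k-1}^2+4\rho_k^2$. For $k=0$ the integral is at most $1$. In both cases,
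$$\int|\varphi_k(p)|\,dz\le16\cdot4^{-k}\mathcal E.\tag{13}$$

**Step 2: one sample.** Put
$$W(z)=r(b^z,u)+V_{\ell-1}(b^z),\qquad Y_k^*=\frac{\varphi_k(p)}{q_k}\,W.$$
Let $\hat W$ denote the bracket in (5). Both $W$ and $\hat W$ lie in $[0,\ell]$. By Assumption 1 and (9),
$$\mathbb E\big[(\hat W-W)^2\mid z\big]\le4K^{\ell-1}4^{-i}\mathcal E_z,\qquad\mathcal E_z=1+\sum_{s=0}^i4^s\rho^2(c_{k+s}^z,b^z).$$

We integrate $\mathcal E_z$ against $|\varphi_k(p)|$. For its constant term use (13). For the other terms use $|\varphi_k(p)|\le p$ and (3). This gives
$$\int|\varphi_k(p)|\,\mathcal E_z\,dz\le16\cdot4^{-k}\mathcal E+2\sum_{s=0}^i4^s\rho_{k+s}^2\le18\cdot4^{-k}\mathcal E.\tag{14}$$

Now write
$$Y_{k,i}-Y_k^*=\frac{\varphi_k(p_{k+i})-\varphi_k(p)}{q_k}\,\hat W+\frac{\varphi_k(p)}{q_k}\,(\hat W-W).$$
By (10), $\varphi_k(p)^2/q_k\le4|\varphi_k(p)|$. For $z\sim q_k$, the bounds (11) and (14) therefore yield
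$$\mathbb E(Y_{k,i}-Y_k^*)^2\le64\ell^2\rho_{k+i}^2+576K^{\ell-1}4^{-k-i}\mathcal E\le\sigma^24^{-k-i}\mathcal E,\tag{15}$$
where $\sigma^2=640K^{\ell-1}$. The last step uses $\ell^2\le K^{\ell-1}$.

**Step 3: variance.** By (10) and (13),
$$\mathbb E(Y_k^*)^2\le64\ell^24^{-k}\mathcal E\le\sigma^24^{-k}\mathcal E.$$
Combine this with (15) when $i=0$, and use (15) twice when $i\ge1$. The triangle inequality in $L^2$ gives
$$\mathbb E(Y_{k,i}-Y_{k,i-1})^2\le9\sigma^24^{-k-i}\mathcal E.$$
Each block average thus has variance at most $9\sigma^24^{-j}\mathcal E$. There are at most $(G+1)^2$ blocks, and they are independent.

**Step 4: bias.** The expectation of (6) telescopes in $i$ to $\sum_{k=0}^j\mathbb EY_{k,j-k}$. Telescoping in $k$ gives
$$\sum_{k=0}^j\mathbb EY_k^*=\int\min\{p,2p_j\}\,W\,dz.$$
By (12), this differs from $Q_\ell(b,u)$ by at most $4\ell\rho_j^2\le4\ell\rho_j\le\sigma2^{-j}\sqrt{\mathcal E}$. By (15), the total bias is at most $(j+2)\sigma2^{-j}\sqrt{\mathcal E}$.

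Since $j+2\le2(G+1)$, the mean squared error of (6) is at most
$$v=13(G+1)^2\sigma^24^{-j}\mathcal E.$$

**Step 5: the median.** Write $R=2m-1$, so that $m\ge2$ and $2^m\ge A$. If a median has squared error above $\tau$, then so do at least $m$ copies. By Markov's inequality this has probability at most $(4v/\tau)^m$.

For $\tau\ge8v$, a union bound over actions gives probability at most $(8v/\tau)^2$. Integrating over $\tau$ bounds the expected maximum squared error by $16v$. Finally,
$$16v=133120\,(G+1)^2K^{\ell-1}4^{-j}\mathcal E\le K^\ell4^{-j}\mathcal E.\qquad∎$$

## Appendix C. Proof of Lemma 3

Block $(k,i)$ depends only on rungs of index at most $k+i$. Its sampling density depends only on rungs of index at most $k$.

In case 1 of Algorithm 1, the block therefore already has the correct law. In case 2, the measurements have the correct law. Given the measurements, the old and new child ladders agree below rung $s-k$, so the refreshed children have the correct law by induction on $\ell$. Case 3 is a new build. Distinct blocks and samples use disjoint randomness, so independence is preserved.

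For the cost, put $B_0=0$. Processing one measurement takes at most $C_0(G+1)$ operations, for an absolute constant $C_0$, plus at most two recursive calls.

- In case 2, a block costs at most $4^{j-k-i}\big[C_0(G+1)+2B_{\ell-1}4^{i-(s-k)}\big]$, where $k+i\ge s$.
- In case 3, it costs at most $4^{j-k-i}\big[C_0(G+1)+2B_{\ell-1}4^i\big]$, where $k\ge s$.

Both are at most $4^{j-s}[C_0(G+1)+2B_{\ell-1}]$. We may thus take
$$B_\ell=AR(G+1)^2\big[C_0(G+1)+2B_{\ell-1}\big],$$
which gives the stated bound. ∎

## Appendix D. Proof of Theorem 1

Condition on the beliefs. All ladders are then deterministic. By Lemma 3, each stored tree has the law of a tree built from scratch for its ladder.

**Accuracy.** By induction over insertions, every stored ladder satisfies $\rho(c_i,c_{i+1})\le2^{-i}$. The ladder of a stored belief $b$ ends at $b$, so $\rho(c_i,b)\le2^{1-i}$ and $\mathcal E\le4(G+1)$.

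By Lemma 2 and (4), the expected maximum squared error of its tree is at most $\varepsilon^2/64$. The error therefore exceeds $\varepsilon/2$ with probability at most $1/16$.

For the coordinatewise median of an odd number $n$ of trees, this probability is at most $2^n16^{-n/2}=2^{-n}$. Take $n\ge\log_2(T/\delta)$ and apply a union bound over the stored beliefs. By Lemma 1, a skipped session incurs an additional error of at most $5L\eta=\varepsilon/2$.

**Cost.** Any two stored beliefs are more than $\eta$ apart. Two stored beliefs of the same level $s\le G-1$ are also more than $2^{-s}$ apart. Otherwise $i=s$ would have qualified when the later one was inserted, giving it a level above $s$. For $s=G$, the same separation follows from $\eta\ge2^{-G}$.

The number of stored beliefs of level $s$ is therefore at most
$$N(\max\{2^{-s},\eta\})\le4^sD(\eta).$$
Each costs at most $nB_L4^{G-s}$. Summing over $s$ gives
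$$n(G+1)B_L4^GD(\eta)=\tilde O\big(A^L\varepsilon^{-2}D(\eta)\big).$$
At most $N(\eta)$ beliefs are stored, which bounds the distance evaluations. ∎

## Appendix E. Proofs of Theorems 2 and 4

We use the change-of-measure method from best-arm identification (Kaufmann, Cappé and Garivier, 2016).

### E.1 A common argument

Let $16\varepsilon\le h\le1$ and $\theta=8\varepsilon/h\le1/2$. Take finitely many beliefs $e$, called *centers*, at pairwise $\rho$-distance at least $h$. For signs $\xi_e\in\{\pm1\}$, define
$$r(b,u)=\tfrac12+\sum_e\xi_e\big(\tfrac h2-\rho(b,e)\big)_+.$$
The open balls of radius $h/2$ around the centers are disjoint. For $b,b'$ in the balls of distinct centers $e,e'$,
$$|r(b,u)-r(b',u)|\le h-\rho(b,e)-\rho(b',e')\le\rho(b,b').$$
In all other cases only one term varies. So Assumption 1 holds, and each evaluation reveals at most one sign.

Suppose there are $m$ sessions $t$ and disjoint groups of centers indexed by $(t,\mathbf u)$, with $\mathbf u\in\mathcal U^L$. Under $\mathbb P_0$ the signs are independent and uniform. Under $\mathbb P_{t,\mathbf u}$, the signs in group $(t,\mathbf u)$ have mean $\theta$ instead. Suppose also that:

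$(*)$ Under $\mathbb P_{t,\mathbf u}$, with probability at least $0.9$ over the signs, $u_1$ is the only $\varepsilon$-optimal action at every belief that can occur in session $t$.

A correct planner then has $\mathbb P_{t,\mathbf u}(a_t=u_1)\ge0.675$. For each $t$, at least $A-1$ actions have probability at most $1/2$ under $\mathbb P_0$. At least $A^L/2$ sequences $\mathbf u$ begin with such an action.

For these pairs $(t,\mathbf u)$, Pinsker's inequality shows that the laws of the planner's transcript satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{t,\mathbf u})\ge2(0.175)^2>1/17.$$
Let $n_{t,\mathbf u}$ be the number of signs revealed in the group. By the chain rule, this divergence equals
$$-\tfrac12\ln(1-\theta^2)\,\mathbb E_0n_{t,\mathbf u}\le\theta^2\,\mathbb E_0n_{t,\mathbf u}.$$
Summing over the groups, the expected number of evaluations under $\mathbb P_0$ is at least
$$\frac{mA^L}{34\,\theta^2}=\frac{mh^2A^L}{2176\,\varepsilon^2}.\tag{16}$$
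Some fixed choice of signs attains at least this average.

### E.2 Proof of Theorem 2

Choose $h$ attaining $D(16\varepsilon)$, and $m=N(h)$ sessions whose beliefs are pairwise at least $h$ apart.

The original state never moves. The register starts empty and records the actions. After the $L$-th action it also records a uniform $w\in\{1,\dots,n\}$, and then freezes. The measurement is the content of the register.

Group $(t,\mathbf u)$ consists of the $n$ centers $b_t\otimes\delta_{(\mathbf u,w)}$. Beliefs with different register values are at distance $1$. If $\bar\xi_{t,\mathbf u}$ is the average sign in the group, then
$$Q_L(b_t,u)=\frac L2+\frac h2\max_{\mathbf u:\,u_1=u}\bar\xi_{t,\mathbf u}.$$

For large $n$, Hoeffding's inequality puts all these averages within $\theta/4$ of their means with probability at least $0.9$. Under $\mathbb P_{t,\mathbf u}$, action $u_1$ then leads by at least $h\theta/4=2\varepsilon$. This proves $(*)$, and (16) gives the theorem. ∎

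### E.3 Proof of Theorem 4

**(a)** The hidden state consists of $m-1$ uniform bits. Execution leaves the state and the register unchanged. It reveals one new bit in each of the first $m-1$ steps and nothing afterwards. Thus $M=0$ and $I=(m-1)\ln2$.

Any two distinct possible posteriors have $H^2\ge1-2^{-1/2}>1/4$. Use the planning model of E.2 with $h=1/2$. For $t\le m$, let group $(t,\mathbf u)$ contain the centers $c\otimes\delta_{(\mathbf u,w)}$ for every $w$ and every posterior $c$ possible in session $t$.

For large $n$, the argument of E.2 applies simultaneously to all these posteriors. So $(*)$ and (16) hold. In this model $Q_L(c,u)=\max_{\mathbf u:u_1=u}J(c,\mathbf u)$. An $\varepsilon$-optimal sequence therefore begins with an $\varepsilon$-optimal action, which gives the open-loop claim.

**(b)** The state is fully observed and is a list of pairs $(u,w)$, initially empty. Each step appends the chosen action and a fresh uniform $w\in\{1,\dots,n\}$, up to length $T+L-1$.

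The centers are all point masses, and $h=1$. Group $(t,\mathbf u)$ consists of the lists of length $t-1+L$ whose last $L$ actions are $\mathbf u$.

The number of state-action pairs is polynomial in $n$. For large $n$, with probability at least $0.9$, the average sign of the $n$ successors of every nonterminal pair is within $\theta/(4L)$ of its mean. On this event, under $\mathbb P_{t,\mathbf u}$, every state $x$ of length $t-1$ satisfies
$$\Big|Q_L(\delta_x,u)-\frac L2-\frac\theta2\mathbf 1\{u=u_1\}\Big|\le\frac\theta8.$$
Action $u_1$ leads by at least $\theta/4=2\varepsilon$. Hence $(*)$ holds, and (16) applies with $m=T$. ∎

## Appendix F. Proof of Lemma 4

Let $f(x,y)=(x-y)^2/(x+y)$, with $f(0,0)=0$. Let $\Delta(c,b)$ be the integral of $f$ applied to the densities of $c$ and $b$ with respect to a common dominating measure. Since $f\ge(\sqrt x-\sqrt y)^2$, we have $\Delta\ge2H^2$. Also,
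$$\partial_yf=1-\frac{4x^2}{(x+y)^2}\in[-3,1],\qquad\partial_y^2f=\frac{8x^2}{(x+y)^3}\le\frac2y.$$

The first bound gives $\Delta(c,b_{t+1}^-)\le\Delta(c,b_t)+3\|b^-_{t+1}-b_t\|_1$. The second shows that $2y\ln y-f$ is convex in $y$. Therefore
$$f(x,y')\le f(x,y)+\partial_yf(x,y)\,(y'-y)+2\big(y'\ln(y'/y)-y'+y\big).$$

Let $\mathcal F_t$ contain the history and the planner's randomness through the choice of $a_t$. Then $\mathbb E[b_{t+1}|\mathcal F_t]=b^-_{t+1}$ and $b_{t+1}\ll b_{t+1}^-$. Apply the last inequality with $y$ and $y'$ the densities of $b_{t+1}^-$ and $b_{t+1}$. For $\mathcal F_t$-measurable $c$, the linear term has conditional mean zero. Hence
$$\mathbb E\big[\Delta(c,b_{t+1})-\Delta(c,b_t)\big]\le3\,\mathbb E\|b_{t+1}^--b_t\|_1+2\,\mathbb E\,\mathrm{KL}(b_{t+1}\|b_{t+1}^-).$$

Take $c=b_{\tau_n}$ for $\tau_n\le t<\tau_{n+1}$, and sum over $t<T$. The increments telescope within each interval. Each completed interval contributes at least $2h^2$, and the final one contributes a nonnegative amount. Thus $2h^2\,\mathbb En_h\le3M+2I$. ∎

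## Appendix G. Proof of Theorem 3

All three planners keep a single ladder. At a start or restart, every rung is set to the current belief.

On receiving $b$, find the least $s$ with $H(c_s,b)>2^{-s}$. If there is one, replace rung $s$ and all later rungs by $b$, and refresh at level $s$. Note that $s\ge1$. Afterwards $H(c_i,b)\le2^{-i}$ for all $i$.

With height $G$, this gives $\mathcal E\le G+2$. The accuracy argument of Appendix D thus applies whenever the beliefs are independent of the trees' randomness.

Suppose a refresh at level $s$ occurs at time $t$, and rung $s$ was last set at time $t'$. Then $H(b_{t'},b_t)>2^{-s}$. By the triangle inequality, $(t',t]$ contains one of the times $\tau_n$ of Lemma 4 for $h=2^{-s-1}$. For fixed $s$ these intervals are disjoint. Therefore, under any action rule and any restarts,
$$\mathbb E\big[\text{number of refreshes at level }s\big]\le6\cdot4^s(I+M).\tag{17}$$
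By Lemma 3, these refreshes have total expected cost $\tilde O(A^L\varepsilon^{-2}(I+M))$ per maintained tree.

### Part (a)

Discard all trees after session 1, and after every session in which the action changes. Restart with fresh randomness in the next session. The expected number of builds is at most $2+S$, which together with (17) gives the cost.

For accuracy, condition on the past at a restart. Consider the auxiliary mission in which the last executed action is held forever. Its beliefs are independent of the new trees' randomness. With medians of $O(\log(2T/\delta))$ trees, all its estimates are accurate except with probability $\delta/T$.

The real mission can be coupled to agree with the auxiliary one up to and including the session in which the action next changes. Session 1 is covered directly by Appendix D. A union bound over the at most $T$ builds completes the proof.

### Part (b)

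We obtain $5\varepsilon$-optimal actions; rescaling $\varepsilon$ gives the claim.

Plan only at the times $\tau_n$ of Lemma 4 with $h=\eta$, and repeat the last action in between. By Lemma 1, this adds at most $10L\eta=\varepsilon$ to the suboptimality. The expected number of planning times is at most
$$T'=\min\{T,2\Gamma/\eta^2\}.$$

Split the planning times into epochs of length $n=\lceil T'/\Gamma\rceil$. Put
$$\lambda=n^{-1/2},\qquad R'=\lceil\sqrt n\,\ln(2AT/\delta)\rceil,\qquad\zeta=\Big(\frac{\delta}{2e^2R'T}\Big)^2.$$

In each epoch, start $R'$ independent copies of the estimator. Each uses medians of $O(\log(n/\zeta))$ trees. On beliefs independent of its randomness, a copy is then $\varepsilon$-accurate throughout the epoch except with probability $\zeta$.

A copy votes for every action whose estimate is within $2\varepsilon$ of its largest estimate. The planner draws action $u$ with probability proportional to $\exp(\lambda\cdot\text{votes}(u))$. This is the exponential mechanism of McSherry and Talwar (2007).

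*Accuracy of the copies.* Fix an epoch and a copy, and condition on the past before the epoch. Let $\mathbb P$ be the true law of the epoch. Let $\mathbb P'$ be the law when this copy runs but its votes are ignored. Under $\mathbb P'$, the beliefs are independent of its randomness, so it errs with probability at most $\zeta$.

The two laws differ only in the action probabilities. Thus $d\mathbb P/d\mathbb P'$ is a product of at most $n$ factors, each lying in $[e^{-\lambda},e^\lambda]$ and having conditional mean $1$ under $\mathbb P'$. Each factor has conditional second moment at most $1+4\lambda^2$, so
$$\mathbb E'\big[(d\mathbb P/d\mathbb P')^2\big]\le e^4.$$
By Cauchy–Schwarz, the copy errs under $\mathbb P$ with probability at most $e^2\sqrt\zeta$. Over all copies and epochs, the error probability is at most $\delta/2$.

*Quality of the actions.* When all copies are accurate, an optimal action receives $R'$ votes. An action that is more than $4\varepsilon$ suboptimal receives none. The probability of drawing any such action is at most $Ae^{-\lambda R'}\le\delta/(2T)$ per session.

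*Cost.* The expected number of epochs is at most $1+T'/n\le2\Gamma$. By (17), the expected cost is $\tilde O(A^L\varepsilon^{-2}\sqrt n\,\Gamma)$. Since $T'\ge\Gamma$, we have $\sqrt n\,\Gamma\le\sqrt{2T'\Gamma}$, which gives the claim.

### Part (c)

Use a ladder of height $G'=\lceil\log_2(10L/\varepsilon)\rceil$, and fix a candidate $\mathbf u$. By Lemma 1, it suffices to estimate
$$J(c_{G'},\mathbf u)=J(c_0,\mathbf u)+\sum_{s=1}^{G'}\big[J(c_s,\mathbf u)-J(c_{s-1},\mathbf u)\big]$$
within $\varepsilon/2$.

A refresh at level $s$ preserves the terms below $s$ and makes those above $s$ zero. Only term $s$ needs a new estimate. Its endpoints $b$ and $c$ satisfy $H(b,c)\le2^{1-s}$.

Let $p,p'$ be the densities of $z_{1:L}$ from $b,c$, and let $F,F'\in[0,L]$ be the corresponding accumulated rewards. Draw $z_{1:L}\sim q=(p+p')/2$ and set
$$X=\frac{pF-p'F'}q.$$
This costs $O(L)$ and has mean $J(b,\mathbf u)-J(c,\mathbf u)$.

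Write $pF-p'F'=(p-p')F'+p(F-F')$. We have $(p-p')^2/q\le4(\sqrt p-\sqrt{p'})^2$ and $p^2/q\le2p$. By (3) and Cauchy–Schwarz,
$$\mathbb EX^2\le8L^2\!\int(\sqrt p-\sqrt{p'})^2+4\!\int p\,(F-F')^2\le24L^2H^2(b,c).$$

A median of means therefore estimates term $s$ within $\varepsilon/(2G'+2)$, with failure probability at most $\delta/(n_cT)$, from
$$O\big(L^24^{-s}(G'+1)^2\varepsilon^{-2}\log(2n_cT/\delta)\big)$$
samples. The initial term $J(c_0,\mathbf u)$ is estimated directly, with the same bound at $s=0$.

All samples are drawn after the endpoints of their term are fixed. The guarantee thus holds conditionally on the past, under any action rule. At most $n_cT$ terms are ever estimated, so a union bound gives the accuracy claim. Multiplying by (17) and summing over levels and candidates gives the cost. ∎
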